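\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{The Nyquist Limit of Gradient Adaptation\\ under Band-Limited Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how quickly the gradient adaptation law can learn $h\geq2$ weights from a bounded regressor with spectrum in $[-B,B]$. Learning in time $T$ means that the weight error, measured in the usual Lyapunov norm, shrinks by a factor $\rho<1$ on every time window of length $T$. The signal and the gain matrix are both free. For constant gains, the threshold for arbitrarily small $\rho$ is exactly $T=\pi(h-1)/B$. For each fixed $\rho$, however close to one, the minimum time is still $(\pi h-O(\ln^2h))/B$, even if an arbitrary scalar learning-rate schedule is allowed. We then design multisines for Adaptive Dynamic Programming. For a critic made of all monomials of one degree in $n\geq4$ freely assignable states of bandwidth $B$, they reach the corresponding threshold to within $2\pi/B$. For a quadratic critic and any controllable linear plant of order $n\geq2$, they reach it to within the factor $(n+2)/(n-1)$. The upper bounds assume noise-free data and use gains tuned to the known regressor.
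\end{abstract}

\begin{IEEEkeywords}
Adaptive Dynamic Programming, Band-Limited Signals, Gradient Adaptation, Persistent Excitation.
\end{IEEEkeywords}

\section{Introduction}
Persistent Excitation (PE) makes the gradient law of adaptive control converge exponentially \cite{Narendra,Anderson}, and the same law trains the critic in Adaptive Dynamic Programming (ADP) \cite{Vamvoudakis}. Karg, K\"opf, Braun and Hohmann \cite{Karg} give frequency conditions under which a multisine remains PE after a polynomial transformation. One of their motives is that many plants, and the human partner in a human--machine game, have low-pass characteristics. In their example, multisines reduce the convergence time by up to $92.7\,\%$ compared with probing noise, and they suggest using the free amplitudes and frequencies to respect the bandwidth or to improve the excitation. This leads to the question studied here: given the bandwidth, what is the shortest learning time over all signals and all gains?

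The known rate estimates do not answer it. The bounds in \cite{Sondhi,Anderson,Brockett} are expressed through constants of a given regressor, such as its degree of PE. Chitour, Mason and Prandi \cite{Chitour} determine, in fixed dimension, the order of the \emph{worst} rate that is compatible with such constants. Recent richness results \cite{Borghesi,Musavi} establish that certain inputs are exciting. Estimators with memory or resets \cite{Kreisselmeier,Saoud} become faster by leaving the gradient law.

A natural guess comes from the theorem of Landau and Pollak \cite{Landau}, by which signals of bandwidth $B$ have about $BT/\pi$ degrees of freedom on a window of length $T$. However, that theorem only says that the remaining directions are small compared with the overall size of the signal, and a large gain can amplify them. Indeed, a periodic multisine with linearly independent components is PE on windows of \emph{every} length. Moreover, a band-limited signal can oscillate arbitrarily fast where its amplitude is small \cite{Ferreira}, and a normalized learning rate removes the amplitude.

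The main contribution of this paper is a proof that gradient adaptation nevertheless obeys a sharp Nyquist limit. We require contraction in the Lyapunov norm on every window and obtain the following.
\begin{itemize}
\item With a constant gain matrix, arbitrarily strong contraction of $h$ weights is possible for $T>\pi(h-1)/B$ and impossible for $T<\pi(h-1)/B$ (Theorem~\ref{thm:exact}).
\item Asking only for a fixed weak contraction, and allowing any scalar learning-rate schedule, saves at most $O(\ln^2h)/B$ (Theorem~\ref{thm:strong}). The key is a dimension bound in which the error is measured against the \emph{instantaneous} amplitude (Proposition~\ref{prop:blind}).
\item For complete polynomial critics of fixed degrees with freely assignable states, and for quadratic critics on all controllable linear plants, multisines attain the limit asymptotically in the plant order (Theorems~\ref{thm:poly} and~\ref{thm:lq}).
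\end{itemize}
We are not aware of an earlier sharp bound on the learning time that depends only on the bandwidth and the number of weights.

Section~\ref{sec:problem} defines the learning time and Section~\ref{sec:bounds} determines it. Section~\ref{sec:adp} treats ADP, and Section~\ref{sec:example} evaluates the bounds.

\section{Problem Definition}\label{sec:problem}
\begin{definition}[Band-Limited Signals]
For $B>0$, let $\cB_B^h$ be the set of bounded functions $\sigma:\R\to\R^h$ whose distributional Fourier transform is supported in $[-B,B]$.
\end{definition}
This class contains all multisines with frequencies of at most $B$. Its members are exactly the bounded real signals that extend to entire functions with
\begin{equation}\label{eq:growth}
\nm{\sigma(\zeta)}\leq\nm{\sigma}_\infty\,e^{B|\operatorname{Im}\zeta|},\qquad\zeta\in\C,
\end{equation}
by the Paley--Wiener--Schwartz theorem and \cite[Ch.~6]{Boas}. Here, $\nm{\cdot}$ is the Euclidean norm and $\nm{\sigma}_\infty$ its supremum over $\R$. Throughout, $h\geq2$.

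The weight error of the gradient law satisfies
\begin{equation}\label{eq:law}
\dot{\tilde\theta}=-\eta(t)\,\Gamma\sigma\sigma\tp\tilde\theta,
\end{equation}
with a constant gain matrix $\Gamma=\Gamma\tp\succ0$ and a locally integrable schedule $\eta\geq0$. The schedule accommodates all the usual normalizations. The Lyapunov norm $\nm{\tilde\theta}_\Gamma=(\tilde\theta\tp\Gamma^{-1}\tilde\theta)^{1/2}$ never increases along \eqref{eq:law}.

\begin{definition}[Learning Time]\label{def:time}
Let $0<\rho<1$. A design $(\sigma,\Gamma,\eta)$ is \emph{$(T,\rho)$-contracting} if all solutions of \eqref{eq:law} satisfy
\begin{equation}\label{eq:contract}
\nm{\tilde\theta(t+T)}_\Gamma\leq\rho\,\nm{\tilde\theta(t)}_\Gamma,\qquad\forall t\geq0.
\end{equation}
For a set $\cS$ of regressors, $T_\rho(\cS)$ is the infimum of such $T$ over $\sigma\in\cS$ and $\Gamma$, with $\eta\equiv1$. If $\eta$ is free as well, the infimum is denoted by $T^{\mathrm s}_\rho(\cS)$. Finally, $T_0(\cS)=\lim_{\rho\downarrow0}T_\rho(\cS)$.
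\end{definition}
Like PE, condition \eqref{eq:contract} is uniform in $t$. This is what a learner needs if the target weights may change at unknown times, for instance when another player updates a policy.

To connect \eqref{eq:law} with ADP, consider the game dynamics
\begin{equation}\label{eq:plant}
\dot x=f(x)+\sum_{i=1}^Ng_i(x)u_i=f(x)+g(x)u,\qquad x\in\R^n,
\end{equation}
and a player whose value function is represented exactly as $\theta\tp\phi(x)$. In the formulation of \cite{Karg}, policy evaluation leads to \eqref{eq:law} with $\sigma=\frac{\mathrm d}{\mathrm dt}\phi(x(t))$ and a scalar gain. A matrix gain amounts to using the basis $\Gamma^{1/2}\phi$ of the same function space. If $\phi$ is polynomial of degree $d$ and $x\in\cB_B^n$, then $\sigma\in\cB_{dB}^h$.

\begin{problem}\label{prob:1}
Determine $T_0$, $T_\rho$ and $T_\rho^{\mathrm s}$ for the class $\cB_B^h$.
\end{problem}

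\section{Sharp Bounds on the Learning Time}\label{sec:bounds}
If $\Gamma=G\tp G$ with $G$ square, then $z=G^{-\intercal}\tilde\theta$ satisfies \eqref{eq:law} with regressor $G\sigma$ and gain $I$, and $\nm z=\nm{\tilde\theta}_\Gamma$. After rescaling time, we may thus assume $\Gamma=I$ and $B=1$ in all proofs of lower bounds.

A nonzero analytic $\sigma$ is a scalar multiple of a real-analytic unit vector $\nu(t)$. To see this, factor out the vanishing power of $t-t_0$ at each zero $t_0$ and choose the signs consecutively. With $\gamma=\eta\nm\sigma^2$, the error equation becomes
\begin{equation}\label{eq:z}
\dot z=-\gamma y\nu,\qquad y=\nu\tp z.
\end{equation}
Let $\Phi(b,a)$ be its transition matrix, so that $\nm{\Phi(b,a)}\leq1$ for $b\geq a$. Put $\Pi=I-\nu\nu\tp$, and let $\ell(J)=\int_J\nm{\dot\nu}\dd t$ be the length of the direction curve on an interval $J$.

\begin{lemma}\label{lem:flow}
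Let $\nu$ be a $C^1$ unit vector on $[a,b]$, let $\ell=\ell([a,b])$, and let $z$ solve \eqref{eq:z} with integrable $\gamma\geq0$ and $z(a)=w$, $\nm w=1$.
\begin{enumerate}
\item[(i)] If $|w\tp\nu|\leq\varepsilon$ on $[a,b]$, then $\nm{z(t)-w}^2\leq2\varepsilon(1+\ell)$ on $[a,b]$. The same holds for every absolutely continuous $z$ with $z(a)=w$, $\dot z=-\psi(t)\nu$ and $\psi y\geq0$ a.e.
\item[(ii)] $\nm{\Pi(b)z(b)-\Pi(a)w}\leq\ell$.
\item[(iii)] If $\nm{\dot\nu}\leq\varepsilon\gamma$, then $|y(t)|\leq|y(a)|\exp(-\int_a^t\gamma)+\varepsilon$. If in addition $y(a)=0$, then $\nm{z(b)}^2\geq1-2\varepsilon\ell$.
\item[(iv)] $(h-1)\arccos\nm{\Phi(b,a)}\leq\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

By (i), no gain can correct an error that stays almost orthogonal to the direction $\nu$ along a curve of moderate length. To find such errors, we count the zeros of a random component of the regressor, as in the value distribution theory of holomorphic curves. For $\mathbb K\in\{\R,\C\}$, let $c$ be uniformly distributed on the unit sphere of $\mathbb K^h$. For a Borel set $Q\subset\C$, let $Z_{\mathbb K}(Q)$ be the expected number of zeros of $c\tp\sigma$ in $Q$. Zeros are always counted with multiplicity, and $D(t_0,r)$ denotes an open disc.

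\begin{lemma}\label{lem:zeros}
Let $0\neq\sigma\in\cB_1^h$.
\begin{enumerate}
\item[(i)] If $t_0\in\R$ and $\sigma(t_0)\neq0$, then for all $R>0$
\[
\int_0^R\frac{Z_{\mathbb K}(D(t_0,r))}{r}\dd r\leq\frac{2R}{\pi}+\ln\frac{\nm\sigma_\infty}{\nm{\sigma(t_0)}}+C_h,
\]
where $C_h$ depends only on $h$.
\item[(ii)] Let $Z=\alpha Z_\C+\beta Z_\R$ with $\alpha,\beta\geq0$. If $Q$ is bounded and lies in an open vertical strip of width $m$, then $\inf_{t\geq0}Z(t+Q)\leq(\alpha+\beta)m/\pi$.
\item[(iii)] $\ell(J)\leq\pi Z_\R(J)$ for every real interval $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:zeros}.
\end{proof}

For a window length $T$, define
\begin{equation}\label{eq:eps}
M=BT+7,\quad\Delta=\frac{h-M/\pi}{\lceil\ln M\rceil},\quad\varepsilon_*=2^{1-\Delta}\sqrt h\,M^3.
\end{equation}
If $BT\leq(1-\delta)\pi h$ with fixed $\delta>0$, then $\varepsilon_*$ is exponentially small in $h/\ln h$.

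\begin{proposition}\label{prop:blind}
Let $0\neq\sigma\in\cB_B^h$ and $T>0$. There are a window $J=[t,t+T]$ with $t\geq0$ and a unit vector $w\in\R^h$ such that $1+\ell(J)\leq M^2$ and
\begin{equation}\label{eq:blind}
|w\tp\sigma(\tau)|\leq\varepsilon_*\nm{\sigma(\tau)},\qquad\forall\tau\in J.
\end{equation}
\end{proposition}
\begin{proof}
Let $B=1$ and $m=T+4$. Let $Q$ be the open axis-parallel square of side $m$ centered at the midpoint of $J$. By Lemma~\ref{lem:zeros}(ii), $t\geq0$ can be chosen such that
\[
Z_\C(Q)+Z_\R(Q)/m\leq(m+2)/\pi.
\]
Lemma~\ref{lem:zeros}(iii) gives $1+\ell(J)\leq1+m(m+2)\leq M^2$. If $\Delta\leq0$, then \eqref{eq:blind} is trivial, so let $\Delta>0$.

First, we choose a scalar signal that has few zeros and represents the amplitude of $\sigma$. For a complex unit vector $c$, put $s=c\tp\sigma$. Let $N_c$ be the number of zeros of $s$ in $Q$, and let $I_c$ be the area integral of $\nm\sigma/|s|$ over $Q$. For random $c$ and $\sigma(\zeta)\neq0$, the ratio $|s(\zeta)|/\nm{\sigma(\zeta)}$ has the law of $|c_1|$. Since
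\[
\mathbb P(|c_1|\leq r)=1-(1-r^2)^{h-1}\leq hr^2,\qquad0\leq r\leq1,
\]
we have $\mathbb E|c_1|^{-1}\leq\int_0^\infty\min\{1,h/\lambda^2\}\dd\lambda=2\sqrt h$. Therefore
\[
\mathbb E\Big[N_c+\frac{I_c}{2\pi\sqrt h\,m^2}\Big]\leq\frac{m+3}{\pi}=\frac M\pi,
\]
and we can fix $c$ with $N_c\leq M/\pi$ and $I_c\leq2\sqrt h\,M^3$.

Second, we divide by $s$. Move the center of $Q$ to the origin and let $L=T/2+1$. Then
\[
J=\{L\tanh\xi:|\xi|\leq\tfrac12\ln(T+1)\}.
\]
Split this range of $\xi$ into $K=\lceil\ln M\rceil$ equal intervals with midpoints $\xi_j$. Their lengths are at most one. Put $q=\lceil\Delta\rceil-1$. On $\hat w\in\C^h$, impose that $F=\hat w\tp\sigma/s$ be holomorphic in $Q$ and vanish to order at least $q$ at each point $L\tanh\xi_j$. These are at most $N_c+qK<h$ homogeneous linear conditions, so they have a solution with $\nm{\hat w}=1$.

For $|\zeta|<L$, the disc $D(\zeta,1)$ lies in $Q$, and the mean value property gives $|F(\zeta)|\leq I_c/\pi$. Schwarz's lemma in $D(0,L)$, applied at the nearest $\xi_j$, now yields on $J$
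\[
|F(L\tanh\xi)|\leq\frac{I_c}{\pi}|\tanh(\xi-\xi_j)|^q\leq\frac2\pi\,2^{-q}\sqrt h\,M^3\leq\frac2\pi\varepsilon_*.
\]
As $|s|\leq\nm\sigma$, this means $|\hat w\tp\sigma|\leq\frac2\pi\varepsilon_*\nm\sigma$ on $J$. The real or the imaginary part of $\hat w$ has norm at least $1/\sqrt2>2/\pi$. Normalizing it gives $w$.
\end{proof}

The upper bounds rest on the following auxiliary construction.

\begin{lemma}\label{lem:gain}
Let $\sigma:\R\to\R^h$ be analytic with linearly independent components, and let $\sigma\sigma\tp$ have period $P$. For all $T>P$ and $\rho\in(0,1)$, there is a constant $\Gamma\succ0$ such that $(\sigma,\Gamma,1)$ is $(T,\rho)$-contracting.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

In this construction, the weighted regressor almost vanishes at $h-1$ instants, and each of them removes one direction of the error. The proof of our first main theorem shows that $h-1$ such zeros per window are also necessary.

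\begin{theorem}\label{thm:exact}
For all $h\geq2$ and $B>0$,
\begin{equation}
T_0(\cB_B^h)=\frac{\pi(h-1)}{B}.
\end{equation}
More precisely, the following holds for $\eta\equiv1$.
\begin{enumerate}
\item[(a)] If $T>\pi(h-1)/B$, a fixed multisine in $\cB_B^h$ is $(T,\rho)$-contracting for every $\rho\in(0,1)$, with a suitable $\Gamma$.
\item[(b)] If $T<\pi(h-1)/B$, there is $\rho_0=\rho_0(h,BT)>0$ such that no $\sigma\in\cB_B^h$ and no $\Gamma$ are $(T,\rho_0)$-contracting.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $\omega=B/(h-1)$ and
\[
\sigma_j(t)=\cos^{h-1-j}(\omega t)\sin^j(\omega t),\qquad j=0,\dots,h-1.
\]
These functions are linearly independent, and $\sigma(t+\pi/\omega)=\pm\sigma(t)$. Lemma~\ref{lem:gain} applies.

For (b), let $B=1$, $\Gamma=I$ and $T<\pi(h-1)$. Suppose that $\sigma_k\in\cB_1^h$ satisfy $\nm{\Phi_k(t+T,t)}\leq\rho_k$ for all $t\geq0$, with $\rho_k\to0$.

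\emph{Step 1: A limiting regressor.} By \eqref{eq:growth}, the translates $\sigma_k(\cdot+j)$, $j\in\mathbb N$, form a normal family. Replacing $\sigma_k$ by one of their limits as $j\to\infty$, we may assume that the contraction holds for all $t\in\R$. Liouville's formula gives
\[
\exp\Big(-\int_t^{t+T}\nm{\sigma_k}^2\dd\tau\Big)=\det\Phi_k(t+T,t)\leq\rho_k^h,
\]
so $A_k=\nm{\sigma_k}_\infty\to\infty$. Translate time such that $\nm{\sigma_k(0)}\geq A_k/2$. Along a subsequence, $v_k=\sigma_k/A_k$ converges locally uniformly on $\C$ to some $v\in\cB_1^h$ with $v(0)\neq0$.

\emph{Step 2: A window with few zeros.} The order of a zero of $v$ is the least order among its components. Every $c\tp v$ vanishes there to at least that order. Choose $T'\in(T,\pi(h-1))$. By Lemma~\ref{lem:zeros}(ii), some open interval of length $T'$ contains fewer than $h-1$ zeros of $v$. Inside it, choose a closed interval $J$ of length $T$ whose endpoints are not zeros. Let $t_1,\dots,t_p$ be the zeros in $J$ and $r_i$ their orders, so that
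\begin{equation}\label{eq:few}
r_1+\dots+r_p\leq h-2.
\end{equation}
Since $\nm{v_k(0)}\geq1/2$, parts (i) and (iii) of Lemma~\ref{lem:zeros} bound the lengths $\ell_k(J)$ by a constant $\bar\ell$ independent of $k$.

For small $\delta>0$, cut $J$ at the points $t_i\pm\delta$ into $2p+1$ pieces. Write $H_k(t)=\nu_k(t)^\perp$.

\emph{Step 3: Pieces without a zero.} On such a piece $[a,b]$, the derivative $\dot\nu_k$ stays bounded, while $\gamma_k=A_k^2\nm{v_k}^2\to\infty$ uniformly. By Lemma~\ref{lem:flow}(iii), all $w\in H_k(a)$ satisfy
\begin{equation}\label{eq:piece}
\begin{aligned}
|\nu_k(b)\tp\Phi_k(b,a)w|&\leq\chi\nm w,\\
\nm{\Pi_k(b)\Phi_k(b,a)w}&\geq(1-\chi)\nm w,
\end{aligned}
\end{equation}
where $\chi\to0$ as $k\to\infty$ for fixed $\delta$.

\emph{Step 4: Pieces with a zero.} Let $[a,b]=[t_i-\delta,t_i+\delta]$. Take a component $s$ of $v$ of order exactly $r_i$ at $t_i$, and let $s_k$ be the same component of $v_k$. Fix a closed disc $\bar D$ centered at $t_i$, independent of $\delta$, that contains no other zero of $s$. For large $k$, Hurwitz's theorem shows that $s_k$ has exactly $r_i$ zeros in $\bar D$ and that $s_k(a)\neq0$. Also, $\nm{v_k}/|s_k|\leq C$ on $\partial D$.

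The zeros of $s_k$ are symmetric under conjugation. Hence, the vectors $w\in H_k(a)$ for which $F=w\tp v_k/s_k$ is holomorphic on $\bar D$ form a real subspace of codimension at most $r_i$ in $H_k(a)$. For these vectors, $|F|\leq C\nm w$ on $\bar D$ and $F(a)=0$. Cauchy's estimate gives $|w\tp\nu_k|\leq|F|\leq C'\delta\nm w$ on $[a,b]$. By Lemma~\ref{lem:flow}(i), they satisfy \eqref{eq:piece} with $\chi=C''\sqrt\delta$. The constants are independent of $k$ and $\delta$.

\emph{Step 5: Composition.} Choose $\delta$ and then $k$ such that \eqref{eq:piece} holds with $\chi=1/(8p+4)$ on all pieces. Start with a vector $w$ in $H_k$ at the left endpoint of $J$, and propagate it by the maps $\Pi_k(b)\Phi_k(b,a)$ of the successive pieces. Require that it enter each piece of Step~4 in the subspace found there. By \eqref{eq:few}, this imposes at most $h-2$ linear conditions on a space of dimension $h-1$, so a unit vector $w$ meets them all.

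By \eqref{eq:piece}, the propagated vector ends with norm at least $1-(2p+1)\chi$. It differs from the true solution by at most $(2p+1)\chi$, because all maps are nonexpansive. Thus $\rho_k\geq1-2(2p+1)\chi=1/2$ for all large $k$, a contradiction.
\end{proof}

The second main theorem shows that, for large $h$, essentially the same time is needed for any fixed amount of progress.

\begin{theorem}\label{thm:strong}
Let $0\neq\sigma\in\cB_B^h$, $\Gamma\succ0$ and $T>0$, with $M$ and $\varepsilon_*$ as in \eqref{eq:eps}. There are $t\geq0$ and $w\neq0$ such that, for every schedule $\eta$, the solution with $\tilde\theta(t)=w$ obeys
\begin{equation}\label{eq:frozen}
\nm{\tilde\theta(\tau)-w}_\Gamma^2\leq2\varepsilon_*M^2\nm w_\Gamma^2,\qquad\forall\tau\in[t,t+T].
\end{equation}
Every $(T,\rho)$-contracting design with $\sigma\in\cB_B^h$ satisfies
\begin{align}
h&\leq\frac M\pi+\lceil\ln M\rceil\log_2\frac{4\sqrt h\,M^5}{(1-\rho)^2},\label{eq:count}\\
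BT&\geq(h-1)\arccos\rho.\label{eq:arccos}
\end{align}
Consequently, with an absolute constant $C$ and for the class $\cB_B^h$,
\begin{equation}\label{eq:cutoff}
\pi h-C\ln h\,\ln\frac h{1-\rho}\leq BT_\rho^{\mathrm s}\leq BT_\rho\leq\pi(h-1).
\end{equation}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:blind} and Lemma~\ref{lem:flow}(i) give \eqref{eq:frozen}. Together with \eqref{eq:contract}, this forces $(1-\rho)^2\leq2\varepsilon_*M^2$, which is \eqref{eq:count}. Parts (ii) and (iii) of Lemma~\ref{lem:zeros} give $\inf_{t\geq0}\ell((t,t+T))\leq BT$, so \eqref{eq:arccos} follows from Lemma~\ref{lem:flow}(iv).

The first inequality in \eqref{eq:cutoff} is immediate for designs with $M\geq\pi h$. For the others, bound $M$ by $\pi h$ inside the logarithms of \eqref{eq:count}. The last inequality is Theorem~\ref{thm:exact}(a).
\end{proof}

Theorems~\ref{thm:exact} and~\ref{thm:strong} solve Problem~\ref{prob:1} exactly for $T_0$, and up to $O(\ln^2h)/B$ for each fixed $\rho$. Bound \eqref{eq:count} is informative only for large $h$, whereas \eqref{eq:arccos} is useful for every $h$.

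\begin{remark}
The second sentence of Lemma~\ref{lem:flow}(i) extends \eqref{eq:frozen} to every law $\dot{\tilde\theta}=-\psi\Gamma\sigma$ with $\psi\,\sigma\tp\tilde\theta\geq0$. This includes sign-error laws and the fractional-power laws used for finite-time estimation. If \eqref{eq:contract} is required in the Euclidean norm, \eqref{eq:frozen} gives \eqref{eq:count} with the numerator of the last logarithm multiplied by the condition number of $\Gamma$.
\end{remark}

\begin{remark}
Estimators with memory can be faster on exact data, but Proposition~\ref{prop:blind} limits them as well. Suppose that $\theta\tp\sigma$ is measured with an error of at most $\varepsilon_*\nm\sigma$. Then jumps of $\theta$ by $w$ and by $-w$ at the start of $J$ can produce identical data up to the end of $J$. At that time, every causal estimator errs by at least one in one of the two cases.
\end{remark}

\section{Nearly Time-Optimal Excitation for ADP}\label{sec:adp}
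In ADP, only $n$ signals can be designed, and all $h$ components of $\sigma$ are derived from them. For a polynomial critic of degree $d$ and states in $\cB_B^n$, the lower bounds above hold with $dB$ in place of $B$, whatever the plant.

\begin{problem}\label{prob:2}
Find trajectories $x\in\cB_B^n$ whose learning time is close to $\pi(h-1)/(dB)$.
\end{problem}

By Lemma~\ref{lem:gain}, it suffices to find a multisine of short period along which $1,\phi_1,\dots,\phi_h$ are linearly independent. We first let $x$ be freely assignable, as in \cite[Problem~1]{Karg}. This is the case in \eqref{eq:plant} if $g$ has rank $n$ everywhere.

\begin{assumption}\label{asm:phi}
Let $n\geq2$. The critic $\phi$ consists of all monomials whose degree lies in a finite nonempty set $\cD\subset\mathbb N_{\geq1}$, and $d=\max\cD$.
\end{assumption}

Let $h_k=\binom{n+k-1}{k}$, so that $h=\sum_{k\in\cD}h_k$. Put $e_k=\lceil(h_k-1)/k\rceil$ if $n\neq3$, and $e_k=k+1$ if $n=3$.

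\begin{lemma}\label{lem:curve}
For each $k\geq1$, there is a polynomial curve $w:\R\to\R^n$ of degree at most $e_k$ along which the monomials of degree $k$ are linearly independent.
\end{lemma}
\begin{proof}
Take $(1,\tau)$ for $n=2$ and $(1,\tau,\tau^{k+1})$ for $n=3$. For $n\geq4$, we use the maximal rank theorem for rational curves, due to Hirschowitz \cite{Hirschowitz} and to Ballico and Ellia \cite{Ballico}; it is the genus-zero case of \cite{Larson}. It states that, for a general map $\mathbb P^1\to\mathbb P^r$ of degree $e\geq r\geq3$ over $\C$, the pullback from forms of degree $k$ to binary forms of degree $ke$ is injective or surjective.

Take $r=n-1$ and $e=e_k$. Then $e\geq r$ because $h_k\geq1+k(n-1)$. The pullback is injective because $h_k\leq ke+1$. Injectivity means that a minor, which is a polynomial in the coefficients of the map, is nonzero. Hence, real coefficients can be chosen.
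\end{proof}

\begin{theorem}\label{thm:poly}
Let Assumption~\ref{asm:phi} hold and $\cS_\phi=\{\frac{\mathrm d}{\mathrm dt}\phi(x):x\in\cB_B^n\}$. Let $E=1+\sum_{k\in\cD}e_k$, rounded up to an even number if $\cD$ contains both parities. Then
\begin{equation}\label{eq:poly}
\frac{\pi(h-1)}{dB}\leq T_0(\cS_\phi)\leq\frac{\pi E}{B}.
\end{equation}
The upper bound is achieved by
\begin{equation}\label{eq:xd}
x(t)=\sum_{j=0}^Ep_j\cos^{E-j}(Bt/E)\sin^j(Bt/E)
\end{equation}
for almost every choice of $p_0,\dots,p_E\in\R^n$. In particular:
\begin{enumerate}
\item[(a)] If $\cD=\{d\}$ and $n\neq3$, the bounds in \eqref{eq:poly} differ by less than $2\pi/B$.
\item[(b)] For fixed $\cD$ and $\rho$, each of $T_0$, $T_\rho$ and $T_\rho^{\mathrm s}$ equals $(1+o(1))\pi h/(dB)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:exact}. For the upper bound, we claim the following. For every continuous $q:\R\to(0,\infty)$ with $q(0)=1$, there is a polynomial curve $p$ of degree at most $1+\sum_{k\in\cD}e_k$ such that $1$ and the components of $\phi(p/q)$ are linearly independent.

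We use induction on $|\cD|$, the empty set being trivial. Let $\bar p$ be the curve for $\cD\setminus\{d\}$ and $q\equiv1$. Independence is an open condition, so we may assume that $\bar p$ has degree exactly $m=1+\sum_{k\in\cD\setminus\{d\}}e_k$, with leading coefficient $v\neq0$. Let $w$ be the curve of Lemma~\ref{lem:curve} for $k=d$. After a shift of its parameter and an invertible linear map, $w(0)=v$. Define
\[
p_\varepsilon(\tau)=\bar p(\tau/\varepsilon)+(\tau/\varepsilon)^m\big(w(\tau)-v\big),
\]
which has degree at most $m+e_d$. As $\varepsilon\to0$,
\[
\frac{p_\varepsilon(\varepsilon\tau)}{q(\varepsilon\tau)}\to\bar p(\tau),\qquad
\varepsilon^m\frac{p_\varepsilon(\xi)}{q(\xi)}\to\frac{\xi^m}{q(\xi)}\,w(\xi).
\]
Choose $1+h-h_d$ points $\tau_i$ at which $1$ and the lower-degree monomials of $\bar p$ have an invertible evaluation matrix. Choose $h_d$ points $\xi_i\neq0$ with the same property for the degree-$d$ monomials of $w$. Evaluate $(1,\phi(p_\varepsilon/q))$ at the points $\varepsilon\tau_i$ and $\xi_i$, and multiply the rows of the $\xi_i$ by $\varepsilon^{md}$. The matrix tends to a block triangular one with invertible diagonal blocks. This proves the claim.

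Now take $q(\tau)=(1+\tau^2)^{E/2}$ and $p(\tau)=\sum_jp_j\tau^j$. For $|Bt/E|<\pi/2$, the signal \eqref{eq:xd} equals $p/q$ at $\tau=\tan(Bt/E)$. The evaluation determinant is a nonzero polynomial in the $p_j$. Thus, the components of $\sigma$ are independent for almost all $p_j$. Moreover, $x\in\cB_B^n$ and $x(t+\pi E/B)=(-1)^Ex(t)$. By the parity convention, $\sigma\sigma\tp$ has period $\pi E/B$, and Lemma~\ref{lem:gain} gives \eqref{eq:poly}.

Part (a) follows from the definition of $e_d$. Part (b) follows from $E=(1+o(1))h/d$ and \eqref{eq:cutoff}.
\end{proof}

For an underactuated plant, \eqref{eq:xd} need not be a trajectory. The next result shows that this costs asymptotically nothing in the linear-quadratic case, even with a single input.

\begin{theorem}\label{thm:lq}
Let \eqref{eq:plant} be linear and controllable with $n\geq2$, and let $\phi$ consist of all quadratic monomials. Let $\cS_{\mathrm{LQ}}$ be the set of regressors $\frac{\mathrm d}{\mathrm dt}\phi(x)$ along trajectories whose state and input are bounded and band-limited to $B$. Then
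\begin{equation}\label{eq:lq}
\frac{\pi(n+2)(n-1)}{4B}\leq T_0(\cS_{\mathrm{LQ}})\leq\frac{\pi(n+2)^2}{4B}.
\end{equation}
For fixed $\rho$, both $T_\rho$ and $T_\rho^{\mathrm s}$ equal $(1+o(1))\pi n^2/(4B)$ as $n\to\infty$, uniformly over the plants.
\end{theorem}
\begin{proof}
As $h-1=(n+2)(n-1)/2$, the lower bounds follow from Theorems~\ref{thm:exact} and~\ref{thm:strong}.

By Heymann's lemma \cite{Heymann}, a state feedback makes the plant controllable from a single input direction. The controller canonical form then provides an invertible matrix $S$ such that $x=S(y,\dot y,\dots,y^{(n-1)})\tp$ is a trajectory for every smooth scalar $y$. The input is a constant linear combination of $y,\dots,y^{(n)}$.

Define $a_{-1}=0$ and $a_j=a_{j-1}+\lceil(n+1-j)/2\rceil$ for $0\leq j\leq n$. Then $E:=a_n=\lfloor(n+2)^2/4\rfloor$, and
\begin{equation}\label{eq:gaps}
a_{j+1}-a_{j-1}=n+1-j,\qquad0\leq j\leq n-1.
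\end{equation}
Choose
\[
y(t)=\sum_{k=0}^Ey_ke^{\mathrm i\omega_kt},\quad\omega_k=\frac{(2k-E)B}{E},\quad y_{E-k}=\overline{y_k},
\]
and put $v_k=(1,\mathrm i\omega_k,\dots,(\mathrm i\omega_k)^{n-1})\tp$. Any $n$ of these Vandermonde vectors are linearly independent. The quadratic form with symmetric matrix $Q$ is constant along $S^{-1}x$ iff
\begin{equation}\label{eq:conv}
\sum_{k+l=m}y_ky_l\,v_k\tp Qv_l=0,\qquad\forall m\neq E.
\end{equation}
It suffices to find complex $y_k$, without the conjugation constraint, for which \eqref{eq:conv} forces every complex symmetric $Q$ to vanish. Then some minor of \eqref{eq:conv} is a nonzero polynomial in the $y_k$. It is nonzero almost everywhere on the set $y_{E-k}=\overline{y_k}$, since that set is a real form of $\C^{E+1}$.

Take $y_k=\varepsilon^{\lambda(k)}$, where for $k\in[a_{j-1},a_j]$, $0\leq j\leq n$,
\[
\lambda(k)=\sum_{i=0}^{n-1}|k-a_i|+\beta\,(k-a_{j-1})(a_j-k)
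\]
with a small $\beta>0$. Fix $0\leq j\leq n-1$ and an integer $b\in(a_{j-1},a_{j+1}]$. Consider the minimum of $\lambda(k)+\lambda(l)$ over $k+l=a_j+b$. The first part of $\lambda$ is convex and piecewise affine. Its contribution is minimal exactly when $k$ and $l$ lie in a common segment $[a_{i-1},a_i]$. Among those pairs, the strictly concave second part selects the most widely separated one. Hence, $\{a_j,b\}$ is the unique minimizing pair for small $\beta$.

Dividing the equations \eqref{eq:conv} by their lowest powers of $\varepsilon$ and letting $\varepsilon\to0$, we therefore obtain
\[
v_b\tp Qv_{a_j}=0\quad\text{for }b\in(a_{j-1},a_{j+1}],\ a_j+b\neq E.
\]
By \eqref{eq:gaps}, there are at least $n-j$ such $b$. Suppose that $Qv_{a_i}=0$ for $0\leq i<j$. By symmetry, $Qv_{a_j}$ is then also annihilated by $v_{a_0}\tp,\dots,v_{a_{j-1}}\tp$. This makes $n$ independent vectors in total, so $Qv_{a_j}=0$. Induction up to $j=n-1$ gives $Q=0$. The limiting system has full column rank, and so does \eqref{eq:conv} for small $\varepsilon$.

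Thus, for almost all amplitudes, the components of $\sigma$ are linearly independent. Their period is $\pi E/B$, and Lemma~\ref{lem:gain} completes the proof.
\end{proof}

\begin{remark}
One excitation serves all players whose critics use subsets of the monomials in $\phi$, each with a separate gain $\Gamma_i$. As in \cite{Karg}, the trajectory is generated by model-based feed-forward control. The upper bounds refer to this periodic trajectory and do not include plant transients. The gains of Lemma~\ref{lem:gain} are large, ill-conditioned and tuned to the regressor. They prove that the lower bounds are sharp, and we make no claim about their robustness to noise.
\end{remark}

\section{Numerical Example}\label{sec:example}
The two-player plant of \cite{Karg} has $\dot x_1=-2x_1+x_2$, a directly actuated second state, and the critic $\phi=(x_1^2,x_1x_2,x_2^2)\tp$. Theorem~\ref{thm:exact} gives $T_0\geq\pi/B$ for $\sigma=\frac{\mathrm d}{\mathrm dt}\phi(x)$ and states of bandwidth $B$. Along the feasible trajectory with $x_1=1+\cos Bt$, the functions $1$, $x_1^2$, $x_1\dot x_1$ and $\dot x_1^2$ are linearly independent. Hence, $T_0\leq2\pi/B$.

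Table~\ref{tab} evaluates the bounds for this plant and for three larger problems at a state bandwidth of $2$\,Hz. No simulation is involved. For example, a quartic critic in ten freely assignable states has a threshold between $44.6$\,s and $45$\,s. No signal, gain or schedule reduces its weight error tenfold on every window of $20$\,s.

\begin{table}[t]
\centering
\caption{Bounds in seconds for $B=4\pi$ rad/s, rounded outward}
\label{tab}
\begin{tabular}{@{}lccccc@{}}
\toprule
Plant & $n$ & $\cD$ & $h$ & $T^{\mathrm s}_{0.1}\geq$ & $T_0\in$\\
\midrule
Example of \cite{Karg} & 2 & $\{2\}$ & 3 & 0.11 & $[0.25,\,0.50]$\\
Controllable linear & 20 & $\{2\}$ & 210 & 12.2 & $[26.1,\,30.3]$\\
Fully actuated & 10 & $\{4\}$ & 715 & 20.8 & $[44.6,\,45.0]$\\
Fully actuated & 10 & $\{2,4\}$ & 770 & 22.4 & $[48.0,\,51.8]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
If contraction in the Lyapunov norm is required on every window, gradient adaptation with a band-limited regressor needs asymptotically one Nyquist interval $\pi/B$ per weight. For constant gains and vanishing contraction factor, the exact count is $h-1$ intervals. Multisines attain this limit asymptotically for complete polynomial critics with freely assignable states and for quadratic critics on all controllable linear plants. The exact threshold for scheduled gains at fixed $h$ remains open, as does attainability for general underactuated nonlinear plants.

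\appendices
\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
(i) Equation \eqref{eq:z} is the case $\psi=\gamma y$. Since $\psi y\geq0$, we have $\nm z\leq1$. From $\dot y=\dot\nu\tp z-\psi$, it follows that
\[
\tfrac{\mathrm d}{\mathrm dt}|y|\leq\nm{\dot\nu}-|\psi|\quad\text{a.e.}
\]
This also holds on the set $\{y=0\}$, where $\dot y=0$ a.e. Hence,
\begin{equation}\label{eq:tv}
\int_a^b|\psi|\dd t\leq|y(a)|+\ell.
\end{equation}
Therefore,
\[
\nm{z(t)-w}^2\leq2w\tp(w-z(t))=2\int_a^t\psi\,w\tp\nu\dd\tau\leq2\varepsilon(1+\ell).
\]

(ii) We have $\frac{\mathrm d}{\mathrm dt}(\Pi z)=-(\dot\nu\tp z)\nu-y\dot\nu$. As $\nu\perp\dot\nu$, the norm of this vector is at most $\nm{\dot\nu}\nm z$.

(iii) The first claim follows from $\frac{\mathrm d}{\mathrm dt}|y|\leq\gamma(\varepsilon-|y|)$. If $y(a)=0$, then $1-\nm{z(b)}^2=2\int\psi y\dd t\leq2\varepsilon\ell$ by \eqref{eq:tv}.

(iv) The argument follows a sum of principal angles, in the manner of geometric speed limits. Let $X(t)=\Phi(t,a)X(a)$, where the $h-1$ columns of $X(a)$ are an orthonormal basis of $\nu(a)^\perp$. Put $Y=X\tp\Pi X$, $p=X\tp\nu$ and $q=X\tp\dot\nu$. Then $0\preceq Y\preceq I$ and $Y(a)=I$. Using $\Pi\dot X=0$, $X\tp X\preceq I$ and $\dot\nu\dot\nu\tp\preceq\nm{\dot\nu}^2\Pi$, we get
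\[
\dot Y=-pq\tp-qp\tp,\quad pp\tp\preceq I-Y,\quad qq\tp\preceq\nm{\dot\nu}^2Y.
\]
For $\varepsilon>0$, let $f(\lambda)=\arccos\sqrt{(\lambda+\varepsilon)/(1+2\varepsilon)}$. By the Cauchy--Schwarz inequality,
\[
\tfrac{\mathrm d}{\mathrm dt}\operatorname{tr}f(Y)=p\tp\big((1+\varepsilon)I-Y\big)^{-\frac12}(Y+\varepsilon I)^{-\frac12}q\leq\nm{\dot\nu}.
\]
Integrate, use that $f$ decreases and $Y(b)\preceq\nm{\Phi(b,a)}^2I$, and let $\varepsilon\to0$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:zeros}}\label{app:zeros}
(i) Apply Jensen's formula to $c\tp\sigma$ on $D(t_0,R)$. By \eqref{eq:growth}, the mean of $\ln|c\tp\sigma|$ on the boundary circle is at most $\ln\nm\sigma_\infty+2R/\pi$. Take expectations and use
\[
\mathbb E\ln|c\tp\sigma(t_0)|=\ln\nm{\sigma(t_0)}+\mathbb E\ln|c_1|,
\]
where the last term is finite.

(ii) A nonzero entire function of exponential type that is bounded on $\R$ has a convergent logarithmic integral \cite[Ch.~6]{Boas}. Thus, $\int\big|\ln\nm{\sigma(t)}\big|/(1+t^2)\dd t<\infty$, and $\ln\nm{\sigma(t_0)}=o(t_0)$ along some sequence $t_0\to\infty$.

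Let $Z_*$ be the infimum in (ii), which is finite by (i). The sets $Q+jm$, $j\in\mathbb N_{\geq0}$, are disjoint. For $r\leq t_0$, the disc $D(t_0,r)$ contains at least $2r/m-C$ of them, where $C$ depends only on $Q$ and $m$. Part (i) with $R=t_0$ gives, along the sequence,
\[
Z_*\Big(\frac{2(t_0-1)}m-C\ln t_0\Big)\leq(\alpha+\beta)\frac{2t_0}\pi+o(t_0).
\]
Divide by $t_0$ and pass to the limit.

(iii) By the spherical Crofton formula \cite{Santalo}, $\ell(J)$ is $\pi$ times the expected number of zeros of $c\tp\nu$ in $J$, for real $c$. Each of them is a zero of $c\tp\sigma$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
It suffices to obtain the factor $\rho$ on one interval $J$ of length at most $T-P$. Indeed, every window of length $T$ contains a translate of $J$ by a multiple of $P$, and the flow is nonexpansive elsewhere. The construction imitates a Kaczmarz sweep through orthogonal directions. Each projection is produced by a planar passage that resembles an avoided crossing.

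\emph{Step 1: The planar passage.} Consider \eqref{eq:z} with regressor $(s,\kappa)\tp$ and unit gain, for times $s\in[-R,R]$. Let $k_R(\kappa)$ be the $(2,2)$ entry of the transition matrix. It is continuous in $\kappa$, and $k_R(0)=1$.

For $\kappa=2$, we have $\nm{\dot\nu}=2/(s^2+4)\leq\gamma/8$ and $\ell\leq\pi$. The normal vector $\nu_\perp=(-2,s)\tp/\sqrt{s^2+4}$ satisfies $\dot\nu_\perp=\nm{\dot\nu}\nu$. Start from $z(-R)=\nu_\perp(-R)$. Then $|y|\leq1/8$ by Lemma~\ref{lem:flow}(iii), and $\frac{\mathrm d}{\mathrm ds}(\nu_\perp\tp z)=\nm{\dot\nu}y$. Hence, $\nu_\perp(R)\tp z(R)\geq1-\pi/8$. Since $\nu_\perp(\pm R)\to(0,\pm1)\tp$, it follows that $k_R(2)<0$ for large $R$. For each such $R$, fix $\kappa\in(0,2)$ with $k_R(\kappa)=0$.

\emph{Step 2: The gain.} The Wronskian of $\sigma$ is nonzero at some point, because the components are analytic and independent. On a sufficiently short interval $J$ around that point, no nontrivial combination of them has $h$ zeros. Otherwise, Rolle's theorem and compactness of the unit sphere would make the Wronskian vanish there.

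Choose distinct interior points $t_0,\dots,t_{h-1}$ of $J$. The span of the components has a basis $l_0,\dots,l_{h-1}$ with $l_i(t_i)=1$ and $l_i(t_j)=0$ for $i\neq j$. The zeros of $l_0$ in $J$ are exactly $t_1,\dots,t_{h-1}$, and they are simple. Let $\beta_j=|\dot l_0(t_j)|^{1/3}$, and let $\iota_0,\dots,\iota_{h-1}$ be the standard unit vectors. For small $\delta>0$, put $R=\delta^{-1/5}$ and define the invertible matrix $G$ by
\[
G\sigma=\delta^{-3/2}l_0\,\iota_0+\kappa\,\delta^{-1/2}\sum_{j=1}^{h-1}\beta_jl_j\,\iota_j.
\]
Take $\Gamma=G\tp G$ and work with the regressor $G\sigma$ and unit gain. Let $\Pi_0=I-\iota_0\iota_0\tp$. All constants below are independent of $\delta$ and of $\kappa\in(0,2)$.

\emph{Step 3: Near the zeros.} For $j\geq1$, put $t=t_j+\delta\beta_j^{-2}s$ with $|s|\leq R$. In the time $s$, the regressor is
\[
\delta^{1/2}\beta_j^{-1}G\sigma=\pm s\,\iota_0+\kappa\,\iota_j+O(\delta R^2).
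\]
The coefficient matrix thus differs from that of Step~1, placed in the plane of $\pm\iota_0$ and $\iota_j$, by $O(\delta R^3)$. Both flows are nonexpansive, so by variation of constants their transition matrices differ by $O(\delta R^4)=O(1/R)$. The transition matrix $\Phi_j$ across this interval therefore satisfies
\[
\Pi_0\Phi_j\Pi_0=\Pi_0-\iota_j\iota_j\tp+O(1/R).
\]

\emph{Step 4: Between the zeros.} On the $h$ remaining subintervals of $J$, let $r(t)=\min_{j\geq1}|t-t_j|$. There, $r\geq c\delta R$ and $|l_0|\geq cr$ for some $c>0$. The regressor is parallel to $\iota_0+\delta\kappa\sum_j\beta_j(l_j/l_0)\iota_j$. Consequently,
\[
\nu=\pm\iota_0+O(1/R),\quad\nm{\dot\nu}=O(\delta/r^2),\quad\gamma\geq c^2r^2/\delta^3.
\]
On each subinterval, this gives $\ell=O(1/R)$, $\nm{\dot\nu}/\gamma=O(R^{-4})$ and $\int\gamma\dd t\geq c'\delta^{-3}$ with $c'>0$. By parts (ii) and (iii) of Lemma~\ref{lem:flow}, its transition matrix is $\Pi_0+O(1/R)$.

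Multiplying the $2h-1$ transition matrices, we find that the transition matrix across $J$ is
\[
\prod_{j=1}^{h-1}\big(\Pi_0-\iota_j\iota_j\tp\big)+O(1/R)=O(\delta^{1/5}),
\]
since the product vanishes. Its norm is at most $\rho$ for small $\delta$.\hfill$\square$

\end{document}
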